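# Rigid Spectra in Sparse Network Ensembles

Claude

*Autonomous unpublished manuscript*

**Summary.** Brandes, Lerner, Nagel, and Nick proved that the supremum distance between adjacency spectra separates dense planted partition models. We determine how far this extends to sparse networks. Let $\ell=\log n/\log\log n$. For average degrees from a constant up to order $\sqrt\ell$, we show that all $n$ eigenvalues lie simultaneously within $O(\ell^{-1/2})$ of explicit deterministic positions, and that this order is optimal. As a consequence, generic models are separated at every density from bounded degree upward. Under the original hypothesis alone, separation has a sharp density threshold, which we determine together with its constant.

## 1.1 Introduction

A simple way to cluster networks is to sort the adjacency eigenvalues of each network and compare the resulting vectors in the supremum norm. The main theorem of Brandes et al. [9, Theorem 4] justifies this method for planted partition models with constant edge probabilities: distances within a model are negligible compared with distances between models. Its hypothesis, inherited from Corollary 1 of that paper, is that the structure matrices of the models have different spectra. Later work on clustering networks has used other summaries, such as graphon estimates and spectral moments (see, e.g., [15, 16]).

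The proof in [9] bounds the displacement of every eigenvalue by the norm of the noise. With the best available norm bounds [5, 14], it applies whenever the average degree is much larger than $\sqrt\ell$, where

$$\ell=\frac{\log n}{\log\log n}.$$

It goes no further, since vertices of high degree create eigenvalues of order $\sqrt\ell$ [13].

Below this density, parts of the spectrum are understood. The empirical eigenvalue distribution converges [6, 8], and the rate of convergence is posed as an open problem in [3]. The largest $n^{1-c}$ eigenvalues are known up to a factor $1+o(1)$ [5]. For Erdős–Rényi graphs there are much finer results on the largest $n^{o(1)}$ eigenvalues [2, 12]. Local laws such as [11] require larger degrees. The supremum distance, however, depends on all $n$ eigenvalues. To our knowledge it was not known to tend to zero even for two independent Erdős–Rényi graphs of the same constant average degree.

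In this paper we locate the entire spectrum up to an additive error $O(\ell^{-1/2})$, throughout the range where norm bounds fail. The theorem of [9] is thereby strengthened in three ways.

- It holds at *every* density from bounded degree upward if the models also differ in the mean or the variance of their expected degrees.
- With no added hypothesis, it holds above the density $\sqrt{2\ell}/\theta_*$, where $\theta_*$ is read off from the structure matrices. For models with one common expected degree, it fails below that density.
- For degrees up to $\ell^a$ with $a<1/2$, its hypothesis can be replaced by a condition that is necessary and sufficient.

Sect. 1.2 introduces the model, and Sect. 1.3 describes the predicted spectrum. The proofs are given in Sect. 1.4 and lead up to the main result, Theorem 7. Two examples follow in Sect. 1.5.

## 1.2 A Network Ensemble Model with Variable Density

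We add a density parameter to the model of [9].

**Definition 1.** *A* model $\mathcal G=(q,W)$ *consists of positive rational class proportions $q_1,\dots,q_k$ with sum one and a nonzero symmetric $k\times k$ matrix $W$ with nonnegative entries. Let all $q_in$ be integers, and let $1\le d\le n/\max W_{ij}$. An* instance of density $d$ *is a simple graph with $q_in$ vertices in class $i$, in which vertices of classes $i$ and $j$ are joined independently with probability $dW_{ij}/n$.*

The setting of [9] is $d=n$. Put $b_i=\sum_jW_{ij}q_j$ and $b=\max_i b_i$. A vertex of class $i$ has expected degree about $db_i$. The model is *regular* if all $b_i$ are equal.

The *structure matrix* $A$ has entries $A_{ij}=\sqrt{q_iq_j}\,W_{ij}$. Let $M$ be the adjacency matrix of an instance $G$, and let the columns of $Q$ be the class indicators, scaled to unit length. We write

$$M=\overline M+E,\qquad \overline M=d\,QAQ^{T}.$$

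The matrix $\overline M$ has rank at most $k$ and differs from $\mathbb EM$ by a diagonal matrix of norm $O(d/n)$. The vector $\lambda(G)$ lists the eigenvalues of $M$ in decreasing order.

**Definition 2.** *An* ensemble *is a fixed number of independent instances, with common $n$ and $d=d(n)$, of two or more fixed models, each used at least twice. It is* separated *if for every $\varepsilon>0$, with high probability,*

$$\|\lambda(G)-\lambda(G')\|_\infty<\varepsilon\,\|\lambda(H)-\lambda(H')\|_\infty \tag{1.1}$$

*for all its graphs $G,G'$ from the same model and all its graphs $H,H'$ from different models.*

This is the conclusion of [9, Theorem 4]. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$. Constants $c,C>0$ and implicit constants may depend on the models and on the constant in an assumption $d=O(\sqrt\ell)$. We always take $n$ large and abbreviate

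$$h=\ell^{-1/2}.$$

## 1.3 Classification Method

### 1.3.1 Intuition

The algorithm of [9] is left unchanged. If two sorted spectra have nearly equal counting functions, they can be far apart only where eigenvalues are scarce. We will see that small local configurations put many eigenvalues into every interval of length $2h$, up to height $c\sqrt\ell$.

Higher up, eigenvalues come from vertices with degree of order $\ell$. One additional neighbor moves such an eigenvalue by order $h$, which explains the size of the fluctuations. An eigenvalue caused by the class structure only shifts the indices of the others by one, unless it lies beyond all eigenvalues of this local kind. This explains the threshold.

### 1.3.2 The Predicted Spectrum

Let $T$ be the random tree whose root has class $i$ with probability $q_i$, and in which a vertex of class $i$ has independent $\mathrm{Poisson}(dW_{ij}q_j)$ numbers of children of each class $j$. Its adjacency operator is almost surely essentially self-adjoint. Let $\mu$ be the expected spectral measure at the root. This measure is symmetric and depends on $d$. For fixed $d$, the empirical eigenvalue distribution of $M$ converges to $\mu$ weakly in probability [6, 8].

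Let $B=\operatorname{diag}(b_i)$. Write $\Theta_j(s)$ for the $j$th largest eigenvalue of $(I+sB)^{1/2}A(I+sB)^{1/2}$, so that $\theta_j=\Theta_j(0)$ is the $j$th largest eigenvalue of $A$.

**Definition 3.** *For $1\le j\le n$ put*

$$\gamma_j=\min\{t\ge0:\ n\mu(t,\infty)\le j\},\qquad
\omega_j=\begin{cases}d\,\Theta_j\big(1/(d\theta_j^2)\big)&\text{if } j\le k\text{ and }\theta_j>0,\\ 0&\text{otherwise.}\end{cases}$$

*Let $\Lambda_j^+=\max(\gamma_j,\omega_j)$, and define $\Lambda_j^-$ in the same way with $-A$ in place of $A$. The* predicted spectrum *$\Lambda(\mathcal G)$ has entries $\Lambda_j^+-\Lambda^-_{n+1-j}$.*

By Ostrowski's theorem, passing from a symmetric matrix $Y$ to $SYS^T$ multiplies each ordered eigenvalue by a factor between the extreme eigenvalues of $SS^T$. Hence, for $s,s'\geq 0$,

$$\Theta_j(s')=\Theta_j(s)\big(1+O(|s-s'|)\big). \tag{1.2}$$

In particular, if $\theta_j>0$ then $\omega_j=d\theta_j+O(1)$. In a regular model its exact value is $d\theta_j+b/\theta_j$.

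## 1.4 Evidence from Random Matrix Theory

Let $\nu_Y(t)$ be the number of eigenvalues of a symmetric matrix $Y$ that exceed $t$. We use interlacing freely, as well as the bound $2\sqrt\Delta$ on the norm of a forest of maximum degree $\Delta$. Three further results are taken from the literature.

**Theorem 1 ([1, 14, 4]).**

(a) *The largest eigenvalue of a random symmetric matrix with independent entries in $[-1,1]$ on and above the diagonal differs from its median by more than $u$ with probability at most $4e^{-u^2/32}$.*

(b) *Let edges be independent with probabilities at most $d_0/n$, where $d_0\ge1$. With probability at least $1-1/n$ the following holds. If $M'$ arises from the adjacency matrix $M$ by deleting some edges incident to a set of at most $10n/d_0$ vertices, and has maximum degree $\Delta'$, then $\|M'-\mathbb EM\|\le C(\sqrt{d_0}+\sqrt{\Delta'})$.*

(c) *Let $V=\sum_v I_v$, where the indicators $I_v$ are increasing functions of independent random variables. The total variation distance between $V$ and $\mathrm{Poisson}(\mathbb EV)$ is at most $\big(\operatorname{Var}V-\mathbb EV+2\sum_v(\mathbb EI_v)^2\big)/\mathbb EV$.*

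### 1.4.1 The Bulk of the Spectrum

We need to compare the spectrum with $\mu$ up to a polynomially small error. For this we adapt the polynomial method of Chen, Garza-Vargas, Tropp, and van Handel [10] to graphs with unbounded degrees.

**Theorem 2.** *If $d\le n^{1/9}$, then uniformly over $1$-Lipschitz functions $f$ with $|f|\le1$,*

$$\frac1n\,\mathbb E\operatorname{tr}f(M)=\int f\,d\mu+O(n^{-1/9}).$$

*Proof.* Put $m=2\lceil n^{2/9}\rceil$ and $s_0=4m^2$. Let $n_1$ be the least common denominator of the $q_i$. For $s\ge s_0$, let $M_s$ be the adjacency matrix of an instance with $n_1s$ vertices and the *same* $d$.

Group the closed walks of length at most $m$ by their shape and the classes of their vertices. A group with $v$ distinct vertices and $e$ distinct edges contributes to the expected trace $s^{-e}$ times a polynomial in $s$ of degree at most $v$ without constant term. Since $v-1\le e\le m$, every polynomial $p$ of degree at most $m$ satisfies

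$$\frac{\mathbb E\operatorname{tr}p(M_s)}{n_1s}=\Phi_p(1/s)$$

for a polynomial $\Phi_p$ of degree at most $m$. The same counting shows that moments of every order stay bounded as $s\to\infty$. Thus $\Phi_p(0)=\int p\,d\mu$.

On $[0,1/s_0]$, Markov's inequality for polynomials gives $\|\Phi_p'\|_\infty\le2m^2s_0\|\Phi_p\|_\infty$. Every point of this interval is within $s_0^{-2}$ of some $1/s$ with $s_0\le s\le s_0^2$. Therefore

$$\|\Phi_p\|_\infty\le2\max_{s_0\le s\le s_0^2}|\Phi_p(1/s)|,\qquad \|\Phi_p'\|_\infty\le8m^4\|\Phi_p\|_\infty. \tag{1.3}$$

For these $s$, and for $s=n/n_1$, the maximum degree has median $O(d+\log n)=O(\sqrt m)$. By Theorem 1(a) there is $J=C\sqrt m$ with $\mathbb E\|M_s\|^m\le(J/4)^m$. So the polynomial $p_0(x)=(2x/J)^m$ has $0\le\Phi_{p_0}(1/s)\le2^{-m}$ at all these points. By (1.3), also $\int p_0\,d\mu\le2^{1-m}$.

Jackson's theorem provides $p$ of degree at most $m$ with $|f-p|=O(J/m)$ on $[-J,J]$. Outside this interval, Chebyshev's extremal inequality gives $|p|\le2p_0$. Hence

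$$|f-p|\le O(m^{-1/2})+3p_0$$

on the whole line, and $|\Phi_p(1/s)|\le3$ for $s_0\le s\le s_0^2$. Now (1.3) gives $|\Phi_p(n_1/n)-\Phi_p(0)|=O(m^4/n)$. The total error is $O(m^{-1/2}+m^4/n)=O(n^{-1/9})$. □

**Corollary 1.** *If $d=O(\sqrt\ell)$, then w.h.p., for all $0\le t\le n$ and both signs,*

$$n\mu(t+h,\infty)-n^{0.9}\le\nu_{\pm M}(t)\le n\mu(t-h,\infty)+n^{0.9}.$$

*Proof.* Bound $\mathbb E\nu_{\pm M}(t)$ by applying Theorem 2 to linear ramps of width $h/2$. Changing the edges at one vertex changes $\nu_{\pm M}(t)$ by at most one. By vertex exposure, a deviation of $n^{2/3}$ from the mean has probability at most $2\exp(-cn^{1/3})$. Take a union bound over a grid of spacing $h/2$ and use monotonicity. □

To turn counts into positions we have to exclude gaps. The recursion in the next proof is modeled on Shearer's caterpillars [17]. Leaves become too unlikely when both the degree and the eigenvalue are large, so in that case we use random subtrees in their place.

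**Theorem 3.** *Let $d=O(\sqrt\ell)$. There is a constant $\eta\in(0,1/2)$ such that*

$$\mu[\tau-h,\tau+h]\ge n^{-1/20}\qquad\text{for all }0\le\tau\le\sqrt{2\eta\ell}.$$

*Proof.* Fix classes $i,i'$, possibly equal, with $W_{ii'}>0$. The prescribed vertices below alternate between these classes. Such a vertex has exactly $m$ children, all of the required class, with probability at least $e^{-db}c^m/m!$.

Suppose first that $\tau\le8$. Take a path on $\lceil2\pi/h\rceil$ vertices and attach $m=\lfloor\tau^2\rfloor$ leaves to each vertex. The path has an eigenvalue within $h$ of every point of $[0,1]$, which settles the case $m=0$. If $m\ge1$, each eigenvalue $y$ of the path gives a positive eigenvalue $z$ of the tree with $z-m/z=y$. The left side has slope at least one, and $\tau-m/\tau\in[0,1]$. In both cases the tree has an eigenvalue within $h$ of $\tau$.

Root this tree where the corresponding unit eigenvector is largest in absolute value. It has bounded degrees and $O(\sqrt\ell)$ vertices, so it contributes at least $e^{-O(d\sqrt\ell)}=n^{-o(1)}$ to $\mu[\tau-h,\tau+h]$.

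Now let $\tau>8$, and put $R=\lceil\log^2\ell\rceil$ and $x_0=\sqrt{\ell\log\ell}$. We call a subtree *admissible* under the following conditions.

- If $\tau^2\le x_0$, it must be a single vertex. This has probability at least $\alpha:=e^{-db}$.
- If $\tau^2>x_0$, its truncation at depth $R$ must have maximum degree at most $\tau^2/16$. Since $\tau^2/d\to\infty$, a first moment bound shows that this has probability at least $\alpha:=1/2$.

For an admissible subtree with root $u$, let $M_u$ be the adjacency matrix of its truncation, so that $\|M_u\|\le\tau/2$. The vector $\varphi_u=\sum_{r<R}\tau^{-r-1}M_u^re_u$ satisfies

$$1/\tau\le\varphi_u(u)\le\|\varphi_u\|\le2/\tau,\qquad \|(\tau-M_u)\varphi_u-e_u\|\le2^{-R}.$$

Let $p$ be the least integer with $(4/\tau)^p\le h/4$. Then $p=O(\log\ell/\log\tau)$. Consider a path $v_1,\dots,v_p$ starting at the root, and give each $v_j$ a list of $\lfloor\tau^2\rfloor$ admissible subtrees. Attach the first $m_j$ of them to $v_j$, and set

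$$z_0=0,\qquad z_1=1,\qquad z_{j+1}=\Big(\tau-\sum_u\varphi_u(u)\Big)z_j-z_{j-1},$$

where the sum runs over the subtrees attached to $v_j$. Choose $m_j$ minimal with $z_{j+1}/z_j\le4/\tau$. By induction, this ratio starts in $[\tau/2,\tau]$ and decreases in steps of size between $1/\tau$ and $2/\tau$. So the list is long enough, and the final ratio lies in $[2/\tau,4/\tau]$.

Let $\varphi$ equal $z_j$ at $v_j$ and $z_j\varphi_u$ on the subtrees attached to $v_j$. If $T$ is the tree just described, with adjacency operator $M_T$, then

$$\varphi(v_1)=1,\qquad\|\varphi\|^2\le7,\qquad\|(\tau-M_T)\varphi\|\le z_{p+1}+2\tau2^{-R}\le h/2.$$

For the spectral projection $\Pi$ onto $[\tau-h,\tau+h]$ we get $\|(I-\Pi)\varphi\|\le1/2$, and hence $\|\Pi e_{v_1}\|^2\ge1/28$.

Generate the lists of subtrees first and the independent offspring numbers of the $v_j$ afterwards. This shows that $T$ has the required form with probability at least

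$$c\Big(\alpha^{\tau^2}e^{-db}e^{-C\tau^2\log\tau}\Big)^p .$$

If $\tau^2\le x_0$, then $p\tau^2=O(x_0)$ and the bound is $e^{-O(\ell\sqrt{\log\ell})}=n^{-o(1)}$. Otherwise $p=O(1)$ and the bound is at least $n^{-C\eta-o(1)}$. Choose $\eta$ small. □

### 1.4.2 The Edge of the Spectrum

At the edge we need small relative errors. The separation of high-degree stars from the rest of the graph goes back to [13], and the description of eigenvalues by neighborhoods of such stars follows the approach of [2, 12].

For a large integer $L$ put

$$R=\lceil\log^2L\rceil,\qquad\delta=2^{-R},\qquad\kappa=L\log(L/d).$$

A *hub* is a vertex of degree greater than $0.98L$. A hub $v$ is *tame* if its ball of radius $R$ induces a tree in which $v$ has degree at most $2L$ and all other vertices have degree at most $L/16$. For a neighbor $u$ of a tame hub $v$, let $w_r(u)$ count the closed walks of length $2r$ at $u$ in this tree with $v$ removed. Define

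$$g_u(x)=\sum_{r=0}^{R-1}w_r(u)x^{-r},\qquad f_v(x)=\sum_{u\sim v}g_u(x).$$

These functions are nonincreasing. Since $w_{r+1}\le(L/4)w_r$, we have

$$1\le g_u(x)\le1+2w_1(u)/L\le2\qquad(x\ge0.99L). \tag{1.4}$$

Let $Z(x)$ be the number of tame hubs with $f_v(x)>x$.

**Theorem 4.** *Let $L$ be large, $1\le d\le L^{0.6}$, and $n\ge L^{L/5}$. With probability at least $1-L^{-2}$, all but at most $ne^{-1.03\kappa}$ hubs are tame, and for all $L\le x\le2L$ and both signs,*

$$Z(x+\delta)-ne^{-1.03\kappa}\le\nu_{\pm E}(\sqrt x)\le Z(x-\delta)+ne^{-1.03\kappa}.$$

*Proof.* Put $\rho=2R+2$ and $D=L^{0.7}$. A vertex is *heavy* if its degree exceeds $D$, and *light* otherwise. A heavy vertex is *crowded* if more than $D$ other heavy vertices lie within distance two of it. A hub $v$ is *good* if $\deg v\le2L$ and its ball of radius $\rho$ induces a tree without crowded vertices, all of whose other vertices have degree at most $L/16$ in the graph. Good hubs are tame. Crowded vertices and hubs that are not good are called *bad*.

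*Step 1: few vertices are bad.* A ball of radius $\rho+3$ with two cycles contains a connected subgraph of minimum degree at least two with $s=O(R)$ vertices and $s+1$ edges. There are $O(s^2)$ such shapes for each $s$. Such a ball therefore exists with probability at most $e^{O(\log^3L)}/n$, and we count bad vertices on the complementary event. On this event, two vertices have at most two common neighbors. Moreover, up to depth $\rho+2$ of a breadth-first search, each degree exceeds the number of children by at most two.

The search is dominated by a branching process with Poisson offspring of mean $Cd$. For fixed $a>0$, an offspring number exceeds $aL$ with probability at most $e^{-(a-o(1))\kappa}$. Factors $L^{O(R)}$ are $e^{o(\kappa)}$. For a given vertex this yields the following bounds.

- It is crowded with probability at most $e^{-1.9\kappa}$. Indeed, unless the vertex or one of its children has more than $2L$ children, generations one and two have size at most $4L^2$. One of them must contain $D/2$ heavy vertices, which has probability at most $2(4L^2e^{-D})^{D/2}$.
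- It is a hub that violates one of the degree bounds with probability at most $e^{-(0.98+1/16-o(1))\kappa}$.
- It is a hub that obeys the degree bounds but has a cycle in its ball with probability at most $e^{-(0.98-o(1))\kappa}/n$. To see this, reveal the search tree first and the remaining edges afterwards.

Each crowded vertex lies in the balls of at most $e^{o(\kappa)}$ hubs that obey the degree bounds. Since $n\ge e^{\kappa/5}$, the expected number of bad vertices on our event is at most $ne^{-1.04\kappa}$.

Let $U$ be the union of the $\rho$-balls of the good hubs. By Markov's inequality, with probability at least $1-L^{-2}$ we have all of the following: the event above holds, at most $ne^{-1.03\kappa}$ vertices are bad, at most $ne^{-D/2}$ are heavy, $|U|\le ne^{-\kappa/2}$, and the conclusion of Theorem 1(b) holds. The rest of the proof is deterministic.

*Step 2: the remaining graph has small norm.* Obtain $\overline M'$ from $\overline M$ by setting the rows and columns in $U$ to zero, and let $E'=M-\overline M'$. Bounding by the Frobenius norm gives $\|E-E'\|\le Cd\sqrt{|U|/n}\le e^{-L}$.

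Let $E_0$ be the principal submatrix of $E'$ on the vertices that are neither bad nor hubs. Let $\Gamma$ be the biadjacency matrix between the heavy and the light vertices among these. The row sums of $\Gamma\Gamma^T$ are at most $0.98L+2D$. The other edges among these vertices form a graph of maximum degree at most $D$, which arises by deleting edges at heavy vertices. Theorem 1(b) gives

$$\|E_0\|\le\sqrt{0.98L+2D}+C\sqrt D\le\sqrt{0.985L}.$$

*Step 3: counting eigenvalues.* Delete the bad vertices from $E'$, and let $t=\sqrt x$ with $x\ge0.99L$. Let the columns $y_v$ of $Y$ be the indicators of the neighborhoods of the good hubs. By the inertia formula for Schur complements, the number of eigenvalues above $t$ equals the number of positive eigenvalues of $tY^T(t-E_0)^{-1}Y-xI$.

For $r\le R$, the vector $E_0^ry_v$ counts walks in the ball of $v$ that avoid $v$. For different good hubs these vectors have disjoint supports. Expanding the resolvent gives

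$$tY^T(t-E_0)^{-1}Y-xI=\operatorname{diag}\big(f_v(x)-x\big)+t^{1-2R}(E_0^RY)^T(t-E_0)^{-1}(E_0^RY).$$

As $\|E_0^RY\|^2\le2L(L/4)^R$, the last term has norm $O(L3^{-R})\le\delta/2$. Odd powers contribute nothing to the first term, so the same argument applies to $-E'$.

Restoring the bad vertices increases the eigenvalue count by at most their number, and every tame hub that is not good is bad. Passing from $E'$ to $E$ shifts $x$ by less than $\delta/2$ in the stated range. Since $f_v$ is nonincreasing, the assertion follows. □

**Corollary 2.** *Let $d=O(\sqrt\ell)$ and $F(x)=n\mu(\sqrt x,\infty)$. There is a constant $C_1$ such that, uniformly for $\eta\ell\le x\le3\ell$,*

$$F(x)=n\,e^{-(1+o(1))x\log(\ell/d)},\qquad F(x+C_1)\le F(x)/\ell. \tag{1.5}$$

*Moreover, w.h.p., for all such $x$ and both signs,*

$$\nu_{\pm E}\big(\sqrt{x+C_1}\big)\le F(x)/\ell,\qquad\text{and}\qquad \nu_{\pm E}\big(\sqrt{x-C_1}\big)\ge\ell F(x)\ \text{ if }F(x)\ge1. \tag{1.6}$$

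*Proof.* Theorem 4 applies to every integer $L\in[\eta\ell/2,4\ell]$. Let $P(x)$ be the probability that the root of $T$ is a tame hub with $f(x)>x$, and put $P=P(L+1)$.

By (1.4), a tame hub with degree at most $L-L^{0.7}$ and $f(L)>L$ has at least $L^{1.7}/2$ grandchildren. This has probability at most $\exp(-L^{1.7}/2)$. Conversely, a root of degree $L+2$ is tame with probability at least $1/2$. Hence $P=e^{-(1+o(1))\kappa}$.

Consider a tame root with degree greater than $L-L^{0.7}$ and $f(L+3)>L+3$. By (1.4), deleting its last subtree leaves a tame hub with $f(L+1)>L+1$. Consecutive Poisson probabilities in this range have ratio $O(d/L)$. Therefore $P(L+3)\le L^{-1/3}P$.

In Theorem 4, let the number of vertices tend to infinity while $d$ and $L$ stay fixed. The proportion of vertices counted by $Z(x)$ tends to $P(x)$ in probability, and $|\nu_E-\nu_M|\le k$. This gives bounds on $\mu$ which, multiplied by our original $n$, read

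$$F(L)\ge nP/2,\qquad F(L+2)\le2nP,\qquad F(L+4)\le2L^{-1/3}nP\le\ell^{-1/4}F(L). \tag{1.7}$$

They imply (1.5).

It remains to estimate $Z=Z(L+1)$. A tame ball has $L^{O(R)}=n^{o(1)}$ vertices. Multiplying the probabilities of its edges and non-edges shows that its probability, with classes prescribed, is $1+O(n^{-1/2})$ times the corresponding probability in $T$. For two disjoint, nonadjacent balls the probability factorizes with the same accuracy. The expected number of pairs of hubs within distance $2R+1$ is at most $ne^{-1.9\kappa}$: sum over connecting paths, and apply the Poisson tail bound to the other edges at their two ends. Thus

$$\mathbb EZ=\big(1+O(n^{-1/2})\big)nP,\qquad\operatorname{Var}Z\le2nP+O(n^{-1/2})(nP)^2 .$$

Combine Theorem 4 and (1.7) with the inequalities of Markov and Chebyshev. Except with probability $O(\ell^{-2})$,

$$\nu_{\pm E}(\sqrt{L+2})\le\ell^2F(L),\qquad\text{and}\qquad\nu_{\pm E}(\sqrt L)\ge F(L+2)/4\ \text{ if }F(L+2)\ge\ell^2 .$$

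Take a union bound over $L$. A bounded number of applications of the last inequality in (1.7) now gives (1.6). □

By (1.5), the first quantiles satisfy

$$\gamma_1^2=(1+o(1))\frac{\log n}{\log(\ell/d)},\qquad\gamma_1-\gamma_k=O(h). \tag{1.8}$$

Thus $\gamma_1^2$ lies between $(1-o(1))\ell$ and $(2+o(1))\ell$. It is asymptotic to $2\ell$ when $d$ has order $\sqrt\ell$.

### 1.4.3 The Whole Spectrum

We can now locate all eigenvalues at once.

**Theorem 5.** *If $d=O(\sqrt\ell)$, then an instance $G$ of any model $\mathcal G$ satisfies w.h.p.*

$$\|\lambda(G)-\Lambda(\mathcal G)\|_\infty\le C\sqrt{\frac{\log\log n}{\log n}} .$$

*Proof.* We show that $\max(\lambda_j,0)=\Lambda_j^+ +O(h)$ for all $j$. The same proof applies to $-M$, and the two statements together give the theorem.

*The bulk.* Let $\gamma_j^2<\eta\ell+1$. Corollary 1 and Theorem 3, with $\tau=\gamma_j+2h$, give

$$\nu_M(\gamma_j+4h)\le j-n^{0.95}+n^{0.9}<j.$$

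If $\gamma_j>5h$, the choice $\tau=\gamma_j-2h$ similarly gives $\nu_M(\gamma_j-5h)>j$. Hence $|\max(\lambda_j,0)-\gamma_j|\le5h$.

*The edge.* Let $\gamma_j^2\ge\eta\ell+1$. We have $F(\gamma_j^2)\le j<F(\gamma_j^2-1)$ and $|\nu_M-\nu_E|\le k$. By (1.6),

$$\nu_M(\gamma_j-Ch)\ge\ell j-k\ge j,\qquad\nu_M(\gamma_j+Ch)\le k+\lfloor j/\ell\rfloor.$$

So $\lambda_j\ge\gamma_j-Ch$, and the matching upper bound holds for $j>k$. Taking $x=\gamma_1^2$ in (1.6) also gives $\|E\|\le\gamma_1+Ch$.

*The first $k$ eigenvalues.* We claim that w.h.p.

$$Q^TEQ=O(n^{-1/3}),\quad Q^TE^2Q=dB+O(n^{-1/3}),\quad Q^TE^rQ=O(d^{\lfloor r/2\rfloor})\ \ (3\le r\le8). \tag{1.9}$$

For this purpose $E$ may be replaced by $M-\mathbb EM$. Only walks that use each of their edges at least twice then contribute to the expectations. A shape with $e\le r/2$ edges and $v\le e+1$ vertices contributes $O(n^{v-1}(d/n)^e)=O(d^e)$. For $r=2$ the total is $dB+O(d^2/n)$. Switching one edge changes an entry of the matrices in (1.9) by $O((\Delta+d)^{r-1}/n)$, where $\Delta$ is the maximum degree. The Efron–Stein inequality bounds the variances by $(\log n)^{O(1)}/n$, which proves the claim.

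Put $t_0=\gamma_1+(C+1)h$. For $t\ge t_0$ let $K(t)=Q^T(t-E)^{-1}Q$. Then

$$tK(t)=\sum_{r=0}^3t^{-r}Q^TE^rQ+t^{-3}Q^TE^4(t-E)^{-1}Q.$$

Every eigenvalue $y$ of $E$ satisfies $0<1/(t-y)\le2/t+(2y/t)^4/h$. By (1.9), the last term is therefore $O(d^2/t^4+d^4/(t^7h))=O(1/\ell)$. Hence

$$tK(t)=I+(d/t^2)B+O(1/\ell).$$

Conjugating $M-t$ by $(t-E)^{-1/2}$ shows that $\nu_M(t)$ is the number of eigenvalues greater than one of $dK(t)^{1/2}AK(t)^{1/2}$. By Ostrowski's theorem, for $j\le k$,

$$\lambda_j>t\iff d\,\Theta_j(d/t^2)\big(1+O(1/\ell)\big)>t.$$

If $\theta_j\le0$, this never holds. If $\theta_j>0$, the expression compared with $t$ is $d\theta_j+O(1)$ by (1.2). This decides the comparison unless $t=d\theta_j+O(1)$. In that case $d$ has order $\sqrt\ell$ and $d/t^2=1/(d\theta_j^2)+O(1/\ell)$, so the expression equals $\omega_j+O(h)$.

In all cases $\max(\lambda_j,t_0)=\max(\omega_j,t_0)+O(h)$. Together with $\lambda_j\ge\gamma_j-Ch$ and (1.8), this completes the proof. □

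The error term has the right order. We need this fact to prove that separation can fail.

**Theorem 6.** *Let $G$ be an instance of $\mathcal G$ with $d=O(\sqrt\ell)$. Suppose that $\mathcal G$ is regular, or that $d\le\ell^a$ for a fixed $a<1/2$. If $H$ is any random graph on $n$ vertices that is independent of $G$, then w.h.p.*

$$\|\lambda(G)-\lambda(H)\|_\infty\ge c\sqrt{\frac{\log\log n}{\log n}} .$$

*Proof.* We find a spectral gap of $E$ above which the number of eigenvalues is not concentrated. Classes with $b_i=0$ consist of isolated vertices and are ignored.

Let $L$ be the largest integer with $n\,\mathbb P(\mathrm{Poisson}(db)=L)\ge\ell^{10}$. Then $\ell/2\le L\le3\ell$ and $\kappa=(1+o(1))\log n$. The error term in Theorem 4 is less than one and can be dropped.

Let $\bar g_i(x)$ be the mean of $g_u(x)$ for a child $u$ of a class-$i$ root of $T$, conditioned on its subtree obeying the degree bound for tameness. Consider $x\in[L,1.01L]$. By (1.4), $\bar g_i(x)=1+O(d/L)$. Also $x|g_u'(x)|\le\sum_r r4^{-r}=4/9$. So $|f_v'|\le1$, and $m_i(x)=x/\bar g_i(x)$ has derivative in $[1/2,2]$.

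Let $V(x)$ count the vertices whose degree exceeds $m_i(x)$, where $i$ is their class. Its mean is at least $\ell$ at $x=L+2$ and tends to zero at $x=1.01L-2$. It changes by a factor $\ell^{O(1)}$ when $x$ changes by one. Hence $\ell\le\mathbb EV(x)\le\ell^{O(1)}$ on some unit interval in $[L+1,1.01L-1]$. Fix $x$ in this interval such that every $m_i(x)$ is at distance at least $\zeta=1/(20k)$ from the integers, and write $V=V(x)$.

Choose $a'\in(0.4,1/2)$, with $a'>a$ if the model is not regular. Outside an event of probability $\exp(-L^{1/4})$, we have $w_2(u)\le2L^{1.2}$, and $w_1(u)$ is within $L^{a'}$ of a deterministic value. That value is $db$ for regular models and zero otherwise. Since $g_u=1+w_1/x+O(w_2/x^2)$, it follows that $g_u-\bar g_i=O(L^{a'-1})$ outside this event. Together with $|g_u-\bar g_i|\le1$, this gives

$$\mathbb E\exp\big(\pm(g_u-\bar g_i)\log^2L\big)=1+o(1/L).$$

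The subtrees of a tame root of class $i$ and degree $m$ are independent. For such a root, therefore,

$$\mathbb P\big(|f(x)-m\bar g_i(x)|>s\big)\le4e^{-s\log^2L}.$$

Put $s_{i,m}=|m-m_i(x)|\ge\zeta$. The expected number of vertices of class $i$ and degree $m$ is at most $\ell^{O(1+s_{i,m})}$. Transfer probabilities from $T$ to $G$ as in Corollary 2. The expected number of tame hubs with $|f_v(x)-m\bar g_i(x)|>s_{i,m}/2$ is then at most

$$\sum_{i,m}\ell^{O(1+s_{i,m})}e^{-s_{i,m}(\log^2L)/2}=o(1).$$

So w.h.p. every hub is tame and has $|f_v(x)-x|\ge\zeta/2$, with $f_v(x)>x$ exactly for the vertices counted by $V$. Theorem 4 and $|f_v'|\le1$ now give

$$|\nu_M(\sqrt{x'})-V|\le k\qquad\text{whenever }|x'-x|\le\zeta/8. \tag{1.10}$$

The indicators in $V$ are increasing functions of the edges, and each has mean at most $\ell^{O(1)}/n$. Two of them share only one edge, so their covariance is at most $(Cd/n)(\ell^{O(1)}/n)^2$. By Theorem 1(c), $V$ is within $o(1)$ in total variation of a Poisson variable whose mean tends to infinity. Hence $\max_r\mathbb P(V=r)\to0$.

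By independence, w.h.p. $V$ differs by more than $k$ from the number of eigenvalues of $H$ above $\sqrt x$. By (1.10), some index $j$ then has $|\lambda_j(G)-\lambda_j(H)|\ge\sqrt{x+\zeta/8}-\sqrt x\ge ch$. □

### 1.4.4 Separation

Call the models of an ensemble *spectrally distinct* if their structure matrices have pairwise different multisets of nonzero eigenvalues. This is the hypothesis needed in [9]. For each pair of such models, take the largest absolute value of a number whose multiplicities in the two spectra differ. Let $\theta_*>0$ be the minimum of these values over all pairs. Finally, put $\beta_r=\sum_iq_ib_i^r$ for each model.

**Theorem 7.** *Consider an ensemble of density $d=d(n)$.*

(i) *Let $d=O(\sqrt\ell)$. The ensemble is separated if any two of its models satisfy*

$$\sqrt\ell\;\|\Lambda(\mathcal G)-\Lambda(\mathcal G')\|_\infty\to\infty .$$

*This condition is also necessary if some model is regular, or if $d\le\ell^a$ for a fixed $a<1/2$. For constant $d$, the ensemble is separated if and only if the measures $\mu$ of its models are pairwise different.*

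(ii) *Let the models be spectrally distinct, and fix $\alpha>0$. The ensemble is separated if*

$$d\ge\frac{1+\alpha}{\theta_*}\sqrt{\frac{2\log n}{\log\log n}} .$$

*If all models are regular with the same $b$, it is not separated when*

$$d\le\frac{1-\alpha}{\theta_*}\sqrt{\frac{2\log n}{\log\log n}} .$$

(iii) *If the models are spectrally distinct and their pairs $(\beta_1,\beta_2)$ are pairwise different, the ensemble is separated for every density sequence $d(n)$. For $d=O(\sqrt\ell)$, spectral distinctness is not needed.*

*Proof.* (i) By Theorem 5, w.h.p. distances within a model are $O(h)$, and distances between models are $\|\Lambda(\mathcal G)-\Lambda(\mathcal G')\|_\infty+O(h)$. This proves sufficiency. If the condition fails, some distance between models is $O(h)$ along a subsequence. By Theorem 6, some distance within a model is at least $ch$. Thus (1.1) fails for small $\varepsilon$.

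For constant $d$, the $\omega_j$ are bounded, so $\Lambda$ depends only on $\mu$ and $n$. Equal measures therefore prevent separation. Different measures are distinguished by a bounded Lipschitz function, so the corresponding spectra are w.h.p. at distance at least $c$.

For (ii) and (iii) we may pass to subsequences and assume that $d/\sqrt\ell$ converges in $[0,\infty]$. Suppose first that the limit is infinite. W.h.p. the maximum degree is $O(\ell)$ if $d\le\ell^{2/3}$, and $O(d+\log n)$ otherwise. In both cases it is $o(d^2)$. Theorem 1(b) gives $\|E\|=o(d)$. As in [9], Weyl's inequality shows that distances within a model are $o(d)$, while distances between spectrally distinct models are at least $cd$. From now on let $d=O(\sqrt\ell)$.

(ii) Suppose that $d$ is above the threshold, so that $\gamma_1=(1+o(1))\sqrt{2\ell}$ by (1.8). Take two models. After possibly exchanging them and replacing both structure matrices by their negatives, there is an index $j$ with $\theta_j\ge\theta_*$ and $\theta_j>\theta_j'$. Here missing or nonpositive eigenvalues $\theta'_j$ are read as zero. The corresponding predicted entries are $d\theta_j+O(1)$ and $\max(d\theta_j',\sqrt{2\ell})+o(d)$. They differ by at least $cd$, and (i) applies.

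Now let the models be regular with the same $b$, and let $d$ be below the threshold. Without its class labels, $T$ is the $\mathrm{Poisson}(db)$ branching tree for every model. So all models have the same $\gamma_j$. Take a pair attaining $\theta_*$. By (1.8), $\gamma_k-d\theta_*\to\infty$, whether the limit of $d/\sqrt\ell$ is zero or positive. Structure eigenvalues of absolute value at most $\theta_*$ therefore do not affect $\Lambda$. The other structure eigenvalues agree, and so do the resulting values $d|\theta|+b/|\theta|$. Hence $\Lambda(\mathcal G)=\Lambda(\mathcal G')$, and by (i) the ensemble is not separated.

(iii) Counting edges, paths of length two, and four-cycles by the second moment method gives, w.h.p.,

$$\tfrac1n\operatorname{tr}M^2=d\beta_1+o(1),\qquad\tfrac1n\operatorname{tr}M^4=d\beta_1+2d^2\beta_2+o(1).$$

For $r=2,4$, the quantity $(\frac1n\operatorname{tr}M^r)^{1/r}$ is $1$-Lipschitz in $\lambda(G)$ for the supremum norm. For two models with different $(\beta_1,\beta_2)$, one of these quantities differs by at least $c\sqrt d$. Distances within a model are $O(h)$ by Theorem 5, which proves separation. □

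The case $d=n$ of part (ii) is the main theorem of [9].

## 1.5 Evidence from Prespecified Models

Compare the Erdős–Rényi model, with $k=1$ and $W=1$, to a model with two equal classes and

$$W=\begin{pmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{pmatrix},\qquad0<|\theta|\le1 .$$

Both are regular with $b=1$, and $\theta_*=|\theta|$. For $d\le(1-\alpha)\sqrt{2\ell}/|\theta|$, distances within and between the models all have order exactly $h$. This is true even for $\theta=1$, where the second graph consists of two disconnected halves. For $d\ge(1+\alpha)\sqrt{2\ell}/|\theta|$, the distance between the models has order $d$. The failure below the threshold is specific to this distance, since the non-backtracking spectrum distinguishes the models already for constant $d>1/\theta^2$ [7].

Next, take two equal classes and $W=uu^T$, once with $u=(1,7)^T$ and once with $u=(5,5)^T$. Both structure matrices have the single nonzero eigenvalue $25$, so the theorem of [9] does not apply. The values of $\beta_1$ are $16$ and $25$. By Theorem 7(iii), the ensemble is separated for all $d=O(\sqrt\ell)$.

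## 1.6 Conclusion

We have located the whole adjacency spectrum of a sparse planted partition graph up to $O(\sqrt{\log\log n/\log n})$. This extends the guarantee of [9] to all densities from bounded degree upward for generic models, and gives its sharp threshold under the original hypothesis. Two questions are not settled here. Our lower bound, and with it the necessity in Theorem 7(i), does not cover irregular models with $d=\ell^{1/2-o(1)}$. Also, for $d\gg\sqrt\ell$ we prove separation but do not determine the exact order of the distances within a model.
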